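\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hypertexnames=false,hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{maintheorem}{Main Theorem}
\newtheorem*{introproposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{introremark}{Remark}
\newtheorem*{introdefinition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\OO}{\mathcal O}
\newcommand{\G}{\mathcal G}
\newcommand{\mm}{\mathfrak m}
\newcommand{\1}{\mathbf 1}
\newcommand{\Ker}{\operatorname{Ker}}
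\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ch}{\mathrm{ch}}

\title{\textbf{A modal word-rank condition for null controllability of
backward stochastic parabolic systems with constant coefficients
from random measurable sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider backward stochastic parabolic systems with constant deterministic
coefficients and Dirichlet conditions on a bounded \(C^2\) domain, in the
filtration of a finite-dimensional Brownian motion. The diffusion matrix is
any real matrix with spectrum in the open right half-plane. The control acts
in the drift, on an arbitrary progressively measurable set of positive measure
in probability, time and space. We show that null controllability holds exactly
when a word-rank condition is satisfied at every Dirichlet eigenvalue. This
answers a question of Fadili, who treated scalar diffusion, one Brownian motion
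and deterministic open cylinders. The control can be taken bounded in all
variables. For bounded horizons \(T\) its cost is at most \(e^{C/T}\), where
\(C\) depends on the control set only through a lower bound on its relative
measure. The main tools are a Remez inequality on Wiener space and a
high-frequency estimate for the chaos expansion of the dual modes.
\end{abstract}

\textbf{Keywords.} Backward stochastic parabolic system; null controllability;
cross diffusion; Kalman condition; random control set; Wiener chaos; Remez
inequality.

\textbf{MSC 2020.} 93B05, 93B07, 60H15, 60H07, 35K40.

\section*{Introduction}

When a parabolic system has fewer controls than components, the remaining
components must be reached through the couplings. A backward stochastic system
can be coupled in three places: the diffusion, the state and the martingale
integrands. For constant coefficients one expects an algebraic test that
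accounts for all three and does not depend on where the control acts.

Fadili~\cite{Fadili} found this test for scalar diffusion, one Brownian motion
and controls supported in a cylinder \((0,T)\times G\) with \(G\) open. The
words in the two coupling matrices, applied to the range of the control matrix,
must span the state space. The same condition governs finite-dimensional
backward equations~\cite{Peng,LuZhang}. The proof in~\cite{Fadili} writes the
dual solution as a stochastic matrix flow times the heat semigroup, which is
not possible for a general diffusion matrix. Its concluding section asks
whether, for a symmetric positive definite diffusion matrix, the word-rank
conditions of the individual Laplace modes are sufficient. It also lists
multidimensional noise as a further direction.

Without noise, the corresponding question is settled. Ammar-Khodja,
Benabdallah, Dupaix and Gonz\'alez-Burgos~\cite{ABDG} obtained the modal Kalman
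criterion for diagonalizable diffusion, and Lissy and
Zuazua~\cite{LissyZuazua} for general coercive diffusion. Recently Chen and
Le~Balc'h~\cite{ChenLeBalch} extended it to space--time sets of positive
measure, which Apraiz, Escauriaza, Wang and Zhang~\cite{AEWZ} had treated for
the heat equation. For scalar stochastic parabolic equations, we refer
to~\cite{TangZhang} for open control sets and to~\cite{LuYin,YangZhong,LiuWu}
for measurable subsets of time or space--time.

We answer the question of~\cite{Fadili} affirmatively, for any finite number of
Brownian motions and without symmetry or diagonalizability of the diffusion.
We also prove that the same criterion holds when the control set is
\emph{random}, provided it is progressively measurable and has positive
measure. For example, the actuator may be switched off for all times outside
an event of arbitrarily small positive probability.

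Random sets are the main difficulty. The usual stochastic Lebeau--Robbiano
construction, used in~\cite{Fadili}, cancels the low modes of the state almost
surely at intermediate times. This is impossible on an event where no control
remains available. On the dual side, a stochastic Gramian bounds the full
expectation of the squared observation from below, but says nothing about its
size on a prescribed event. We therefore need quantitative unique continuation
in the variable \(\omega\), with a constant that heat dissipation can absorb.

Two estimates provide it. Theorem~\ref{thm:remez} bounds a Wiener functional by
its integral over any event of positive probability, in terms of the decay of
its chaos expansion. Dimension-free Remez inequalities are known for
polynomials~\cite{CarberyWright} and for bounded analytic functions on a
ball~\cite{NSV}, but the solutions of the dual equation are in general of
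neither kind. Our proof complexifies the Gaussian rotation of Maurey and
Pisier~\cite{Pisier}. Proposition~\ref{prop:chaos} then estimates the chaos
expansion of the dual mode with eigenvalue \(\lambda\), relative to the size of
that same mode, with a loss \(\exp(C\lambda^\alpha)\) where \(\alpha<1\).
Separate upper and lower energy bounds would only give \(\alpha=1\), because
different components decay at different rates.

These two estimates are the principal new ingredients. The polynomial
dependence of a Kalman matrix on the eigenvalue is exploited as
in~\cite{LissyZuazua,ChenLeBalch}. The final step is the telescoping form of
the Lebeau--Robbiano method~\cite{LebeauRobbiano,Miller2010,PhungWang,AEWZ}.

\subsection*{Setting and statement of the main theorem}

Let \(\OO\subset\R^N\) be a bounded connected open set of class \(C^2\). Denote
by \((\phi_k)_{k\ge1}\) an orthonormal basis of Dirichlet eigenfunctions of
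\(-\Delta\), by \(\lambda_k\) the eigenvalues, and by \(\Pi_\Lambda\) the
projection on the modes with \(\lambda_k\le\Lambda\). Let
\(W=(W_1,\dots,W_\nu)\) be a standard Brownian motion on
\((\Omega,\mathcal F,\PP)\), with augmented natural filtration
\(\F=(\mathcal F_t)\). In particular \(\mathcal F_0\) is trivial. For a random
variable \(X\) with values in a Hilbert space we write
\(\|X\|_2=(\E\|X\|^2)^{1/2}\).

Let \(\mathcal P\) be the progressive \(\sigma\)-field on \(\Omega\times(0,T)\)
and let \(\mm=\PP\otimes dt\otimes dx\). A \emph{control set} is a set
\[
\G\subset\Omega\times(0,T)\times\OO,\qquad
\G\in\mathcal P\otimes\mathcal B(\OO),\qquad \mm(\G)>0.
\]
The space \(L^p_\F(\G)\) consists of the \(\R^m\)-valued
\(\mathcal P\otimes\mathcal B(\OO)\)-measurable functions in \(L^p(\G,\mm)\).
The controlled system is
\begin{equation}
\begin{cases}
\displaystyle
dy=\Bigl[-D\Delta y+A_0y+\sum_{j=1}^\nu A_jY_j+B\1_\G v\Bigr]dt
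+\sum_{j=1}^\nu Y_j\,dW_j&\text{in }(0,T)\times\OO,\\
y=0&\text{on }(0,T)\times\partial\OO,\\
y(T)=y_T&\text{in }\OO.
\end{cases}
\tag{I.1}
\end{equation}
The matrices \(D,A_0,\dots,A_\nu\in\R^{n\times n}\) and \(B\in\R^{n\times m}\)
are constant and deterministic. Throughout the paper we assume that
\begin{equation}
\text{every eigenvalue of \(D\) has positive real part.}
\tag{I.2}
\end{equation}

\begin{introdefinition}
We call (I.1) \emph{null controllable from \(\G\)} if each
\(y_T\in L^2_{\mathcal F_T}(\Omega;L^2(\OO)^n)\) admits a \emph{null control},
that is, some \(v\in L^2_\F(\G)\) for which \(y(0)=0\).
\end{introdefinition}

For \(\lambda\in\R\) put
\begin{equation}
\mathcal R(\lambda)=\operatorname{span}\bigl\{wB\eta:\ \eta\in\R^m,\
w\text{ a word in }A_0+\lambda D,\,A_1,\dots,A_\nu\bigr\},
\tag{I.3}
\end{equation}
where the empty word is the identity.

\begin{maintheorem}
Assume \textup{(I.2)}. Let \(T>0\) and let \(\G\) be any control set. System
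\textup{(I.1)} is null controllable from \(\G\) if and only if
\begin{equation}
\mathcal R(\lambda_k)=\R^n\qquad\text{for every }k\ge1.
\tag{I.4}
\end{equation}
Suppose that \textup{(I.4)} holds, and let \(T_0>0\) and \(0<\delta\le1\).
There is a constant \(C\), depending only on the matrices, \(\OO\), \(T_0\) and
\(\delta\), such that whenever
\begin{equation}
0<T\le T_0,\qquad \mm(\G)\ge\delta\,T|\OO|,
\tag{I.5}
\end{equation}
every \(y_T\) has a null control satisfying
\begin{equation}
\|v\|_{L^\infty_\F(\G)}\le e^{C/T}\|y_T\|_2.
\tag{I.6}
\end{equation}
\end{maintheorem}

\begin{introremark}
If \(D\) is scalar, then \(\mathcal R(\lambda)\) does not depend on
\(\lambda\). Taking also \(\nu=1\) and \(\G=\Omega\times(0,T)\times G\) gives
the main theorem of~\cite{Fadili}, with bounded controls in place of square
integrable ones. Our \(A_0,A_1\) are called \(A_1,A_2\) there. If
\(A_1=\dots=A_\nu=0\) and \(\G\) is deterministic, the observability inequality
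behind (I.6) is that of~\cite[Theorem~1.1]{ChenLeBalch}, here with a constant
\(e^{C/T}\) that is uniform over the sets satisfying (I.5).
\end{introremark}

Only finitely many values of \(\lambda\) have to be compared with the spectrum.
The first assertion below is the finite rank test of~\cite{Fadili}.

\begin{introproposition}[Exceptional eigenvalues]
Words of length at most \(n-1\) suffice in \textup{(I.3)}. The set
\(\mathcal Z=\{\lambda\in\R:\mathcal R(\lambda)\ne\R^n\}\) either equals \(\R\)
or has at most \(n(n-1)/2\) elements.
\end{introproposition}

\begin{proof}
The spaces generated by the words of length at most \(p\) increase strictly
with \(p\) until they become stationary, and they all vanish if \(B=0\). This
gives the first claim. If some \(\lambda_*\) lies outside \(\mathcal Z\), it
also gives vectors \(w_iB\eta_i\), \(1\le i\le n\), with \(|w_i|\le i-1\), that
form a basis at \(\lambda=\lambda_*\). Their determinant is a nonzero
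polynomial in \(\lambda\) of degree at most \(n(n-1)/2\), and it vanishes on
\(\mathcal Z\).
\end{proof}

The tools are developed in Section~1. In Section~2 we prove the main theorem,
show that the order \(1/T\) in (I.6) cannot be improved in general, and deduce
a bang-bang property. Section~3 contains examples.

\section{Well-posedness and tools}

We fix \(T_0\) and \(\delta\), and let \(0<T\le T_0\). Unless otherwise stated,
the positive constants \(C,c\) depend only on the matrices, \(\OO\), \(T_0\) and
\(\delta\). They may change from line to line.

\subsection{Well-posedness and duality}

By (I.2) and Lyapunov's theorem, there are symmetric positive definite matrices
\(H_0,H\) with
\[
H_0D+D^*H_0=2I_n,\qquad HD^*+DH=2I_n.
\]
Thus \(-D\Delta\) and \(-D^*\Delta\) are coercive on \(H^1_0(\OO)^n\) when
\(L^2(\OO)^n\) carries the equivalent inner product defined by \(H_0\),
respectively \(H\). The standard variational theory~\cite{LuZhang} therefore
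applies. For each \(y_T\) and each \(v\in L^2_\F(\G)\), system (I.1) has a
unique adapted solution with
\[
y\in L^2_\F(\Omega;C([0,T];L^2(\OO)^n))\cap L^2_\F(0,T;H_0^1(\OO)^n),\qquad
Y_j\in L^2_\F(0,T;L^2(\OO)^n).
\]
For each deterministic \(z_0\in L^2(\OO)^n\), the dual system
\begin{equation}
dz=(D^*\Delta z-A_0^*z)\,dt-\sum_{j=1}^\nu A_j^*z\,dW_j,\qquad
z|_{\partial\OO}=0,\qquad z(0)=z_0,
\tag{1.1}
\end{equation}
has a unique solution in the same class as \(y\). Since \(y(0)\) is
deterministic, It\^o's formula gives
\begin{equation}
\E\langle y_T,z(T)\rangle-\langle y(0),z_0\rangle
=\int_\G\langle v,B^*z\rangle\,d\mm.
\tag{1.2}
\end{equation}

\begin{lemma}[Duality]\label{lem:dual}
Suppose that every solution of \textup{(1.1)} satisfies
\begin{equation}
\|z(T)\|_2\le C_{\rm obs}\int_\G|B^*z|\,d\mm.
\tag{1.3}
\end{equation}
Then every \(y_T\) has a null control with
\(\|v\|_{L^\infty_\F(\G)}\le C_{\rm obs}\|y_T\|_2\).
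\end{lemma}

\begin{proof}
By (1.3), the map \(B^*z|_\G\mapsto\E\langle y_T,z(T)\rangle\) is a
well-defined linear form on a subspace of \(L^1_\F(\G)\), of norm at most
\(C_{\rm obs}\|y_T\|_2\). A Hahn--Banach extension is represented by some
\(v\in L^\infty_\F(\G)\) with the same bound. For this control, (1.2) gives
\(\langle y(0),z_0\rangle=0\) for all \(z_0\).
\end{proof}

\subsection{Modal dynamics and dissipation}

For \(\lambda\ge0\) set
\[
M_\lambda=-(A_0+\lambda D)^*,\qquad L_j=-A_j^*\quad(1\le j\le\nu),\qquad
c_0=(1+\|A_0\|+\|D\|)^{-1}.
\]
Then \(c_0\|M_\lambda\|\le\Lambda\) whenever \(\Lambda\ge\max(1,\lambda)\). Let
\(S_\lambda\) solve
\[
dS_\lambda=M_\lambda S_\lambda\,dt+\sum_jL_jS_\lambda\,dW_j,\qquad
S_\lambda(0)=I_n.
\]
Let \(\widehat S_\lambda\) solve the same equation with each \(L_j\) replaced
by \(e^5L_j\). Both flows preserve every subspace that is invariant under
\(M_\lambda\) and all the \(L_j\). If \(z_0=\sum_k\xi_k\phi_k\), then
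\(z(t)=\sum_kS_{\lambda_k}(t)\xi_k\,\phi_k\).

Let \(X(t)=S_\lambda(t)\xi\) with \(\xi\in\R^n\). For \(s\le t\), variation of
constants gives
\begin{equation}
X(t)=e^{(t-s)M_\lambda}X(s)+\sum_j\int_s^te^{(t-r)M_\lambda}L_jX(r)\,dW_j(r),
\tag{1.4}
\end{equation}
and in particular
\begin{equation}
\E[X(t)\mid\mathcal F_s]=e^{(t-s)M_\lambda}X(s).
\tag{1.5}
\end{equation}
For symmetric \(Q\), put
\(\mathcal L_\lambda Q=M_\lambda^*Q+QM_\lambda+\sum_jL_j^*QL_j\). It\^o's
formula shows that
\(\frac d{dt}\E\langle QX,X\rangle=\E\langle(\mathcal L_\lambda Q)X,X\rangle\).
Hence
\begin{equation}
\E\langle QX(t),X(t)\rangle
=\E\bigl\langle(e^{(t-s)\mathcal L_\lambda}Q)X(s),X(s)\bigr\rangle .
\tag{1.6}
\end{equation}

\begin{lemma}[Dissipation]\label{lem:diss}
Let \(d=1/\|H\|\). For \(\lambda\ge0\), \(\xi\in\R^n\) and
\(0\le s\le t\le T_0\),
\[
\|S_\lambda(t)\xi\|_2\le Ce^{-d\lambda(t-s)}\|S_\lambda(s)\xi\|_2,
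\]
and the same holds for \(\widehat S_\lambda\). Consequently the solutions of
\textup{(1.1)} satisfy
\begin{equation}
\|z(t)\|_2\le C\|z(s)\|_2,\qquad
\|(I-\Pi_\Lambda)z(t)\|_2\le Ce^{-d\Lambda(t-s)}\|z(s)\|_2.
\tag{1.7}
\end{equation}
\end{lemma}

\begin{proof}
We have \(\mathcal L_\lambda H\le-2\lambda I_n+CH\le(C-2d\lambda)H\), and this
remains true with \(e^5L_j\) in place of \(L_j\). Apply Gronwall's lemma to
\(\E\langle HX,X\rangle\). Summing the squares over the modes gives (1.7).
\end{proof}

\subsection{The modal Gramian and the word condition}

In the rest of Section~1, a word means a word in
\(M_\lambda,L_1,\dots,L_\nu\). The next lemma recovers a word one letter at a
time, in the spirit of Norris' lemma~\cite{Norris}. It replaces the determinant
expansion of~\cite{Fadili}, whose constants depend on the matrices.

\begin{lemma}[Uniform small-time coercivity]\label{lem:gram}
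Let \(X(t)=S_\lambda(t)\xi\), \(a\ge0\), \(0<h\le1\) and
\(h\|M_\lambda\|\le1\). For every real matrix \(P\) with \(n\) columns and
every word \(w\) with \(|w|\le n-1\),
\[
\E|PwX(a)|^2\le C_n\,h^{1-2n}\int_a^{a+h}\E|PX(t)|^2\,dt,
\]
where \(C_n\) depends only on \(n\).
\end{lemma}

\begin{proof}
Write \(M=M_\lambda\). For \(0<\tau\le h\) and \(\eta\in\R^n\), we claim that
\begin{equation}
|P\eta|^2+\tau^2|PM\eta|^2\le\frac{C_n}\tau\int_0^\tau|Pe^{uM}\eta|^2\,du.
\tag{1.8}
\end{equation}
By Cayley--Hamilton, each component \(\varphi\) of \(u\mapsto Pe^{u\tau M}\eta\)
solves a monic linear equation of order \(n\), hence also one of order \(n+1\).
Its constant coefficients lie in a compact set depending only on \(n\). The
integral \(\int_0^1\varphi^2\) is continuous in the coefficients and the Cauchy
data, and it is positive for nonzero data. By compactness it dominates
\(c_n(\varphi(0)^2+\varphi'(0)^2)\), which proves (1.8).

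Put \(\mathcal I_\tau(P)=\int_a^{a+\tau}\E|PX(t)|^2dt\), and suppose
\(2\tau\le h\). By (1.5) and Jensen's inequality,
\[
\E|PX(a+r+u)|^2\ge\E|Pe^{uM}X(a+r)|^2.
\]
Integrating over \((r,u)\in(0,\tau)^2\) and using (1.8), we get
\(\mathcal I_\tau(PM)\le C_n\tau^{-2}\mathcal I_{2\tau}(P)\). By (1.4) and
It\^o's isometry,
\[
\E|PX(a+s)|^2\ge\int_0^s\E|Pe^{(s-r)M}L_jX(a+r)|^2\,dr.
\]
Integrate over \(s\in(0,2\tau)\), keep only the region where \(r<\tau\) and
\(s-r<\tau\), and use (1.8). This gives
\(\mathcal I_\tau(PL_j)\le C_n\tau^{-1}\mathcal I_{2\tau}(P)\). Finally, (1.5)
and (1.8) give \(\E|PX(a)|^2\le C_n\tau^{-1}\mathcal I_\tau(P)\) for all
\(\tau\le h\).

These three bounds hold for every \(P\). Apply the last one to \(Pw\) with
\(\tau=2^{-|w|}h\). Then use the first two to remove the letters of \(w\) from
right to left. The total factor is at most \(C_nh^{-1-2|w|}\).
\end{proof}

\begin{lemma}[Polynomial loss]\label{lem:poly}
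Let \(P(\lambda)\) be a matrix with \(n\) columns, holomorphic in \(1/\lambda\)
near \(0\) and real for real \(\lambda\). Let
\(V(\lambda)=\bigcap_w\Ker(P(\lambda)w)\), the intersection being over all
words. There is a constant \(C\), depending also on the family \(P\), such that
\[
\dist(\xi,V(\lambda))^2\le C\lambda^C\sum_{|w|\le n-1}|P(\lambda)w\xi|^2,
\qquad\lambda\ge C,\quad\xi\in\R^n.
\]
\end{lemma}

\begin{proof}
The nonnegative symmetric matrix
\(\mathcal K(\lambda)=\sum_{|w|\le n-1}w^*P^*Pw\) has kernel \(V(\lambda)\), by
the finite rank test applied to \(P^*\). Its entries are meromorphic at
\(\lambda=\infty\). We may assume \(\mathcal K\not\equiv0\). Let \(p\) be the
largest index for which the \(p\)-th elementary symmetric function
\(s_p(\lambda)\) of its eigenvalues is not identically zero. This function is
nonnegative and meromorphic at infinity, so \(s_p(\lambda)\ge c\lambda^{-C}\)
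for large \(\lambda\). For such \(\lambda\), the rank of \(\mathcal K(\lambda)\)
is \(p\), and \(s_p(\lambda)\) is the product of its nonzero eigenvalues. Each
of them is at most \(C\lambda^C\), so the least is at least \(c\lambda^{-C}\).
\end{proof}

\begin{corollary}\label{cor:gram}
Assume \textup{(I.4)}. Let \(\Lambda\ge2\), \(\lambda_k\le\Lambda\) and
\(c_0/(2\Lambda)\le h\le c_0/\Lambda\). Then \(X(t)=S_{\lambda_k}(t)\xi\)
satisfies
\[
\|X(a)\|_2\le\Lambda^C\max_{a\le t\le a+h}\|B^*X(t)\|_2,\qquad a\ge0.
\]
\end{corollary}

\begin{proof}
For \(P=B^*\), transposition gives \(V(\lambda)=\mathcal R(\lambda)^\perp\), so
\(V(\lambda_k)=\{0\}\). By Lemma~\ref{lem:poly},
\(|\eta|^2\le\Lambda^C\sum_{|w|\le n-1}|B^*w\eta|^2\) for all \(\eta\) when
\(k\) is large. This also holds for the finitely many remaining \(k\), since
\(\mathcal K(\lambda_k)\) is positive definite. Take \(\eta=X(a)\) and apply
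Lemma~\ref{lem:gram}.
\end{proof}

\subsection{A Remez inequality on Wiener space}

We begin with an integrated form of the classical Cartan--Remez estimate;
compare~\cite[Lemma~B]{NSV}.

\begin{lemma}\label{lem:cartan}
Let \(F:\{|\zeta|<4\}\to\mathbb C^m\) be holomorphic, with \(|F|\le U\) and
\(F(0)\ne0\). If \(J\subset[-2,2]\) is measurable and \(0<|J|\le1\), then
\[
\frac1{|J|}\int_J\log\frac U{|F(\theta)|}\,d\theta
\le C_*\log\frac e{|J|}\,\log\frac U{|F(0)|},
\]
where \(C_*\) is an absolute constant.
\end{lemma}

\begin{proof}
Take the component of \(F\) along \(F(0)\) and rescale. We may then assume that
\(F\) is scalar and bounded by \(1\) on the unit disc, and that
\(J\subset[-\frac12,\frac12]\). The Blaschke factorization gives
\[
-\log|F|=u+\sum_a\gamma_a,\qquad
\gamma_a(\zeta)=\log\Bigl|\frac{1-\bar a\zeta}{\zeta-a}\Bigr|\ge0,
\]
where \(u\ge0\) is harmonic and \(a\) runs through the zeros of \(F\). By
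Harnack's inequality, \(u\le3u(0)\) on \(J\). Likewise
\(\gamma_a\le5\gamma_a(0)\) on \(J\) if \(|a|\ge3/4\). If \(|a|<3/4\), then
\(\gamma_a(0)\ge\log(4/3)\), while
\[
\int_J\gamma_a\le\int_{-|J|/2}^{|J|/2}\log\frac2{|x|}\,dx=|J|\log\frac{4e}{|J|}.
\]
Adding these bounds proves the lemma.
\end{proof}

Every \(f\in L^2_{\mathcal F_T}(\Omega;\R^m)\) has an orthogonal chaos expansion
\(f=\sum_{l\ge0}f_l\), where \(f_l\) is a sum of \(l\)-fold iterated It\^o
integrals with deterministic kernels. Define
\[
\|f\|_\ch^2=\sum_{l\ge0}e^{10l}\|f_l\|_2^2.
\]

\begin{theorem}[Remez inequality]\label{thm:remez}
Let \(0<\sigma\le1\) and \(K\ge2\). Suppose that
\(f\in L^2_{\mathcal F_T}(\Omega;\R^m)\) satisfies \(\|f\|_\ch\le e^K\|f\|_2\).
Then, for every \(\Gamma\in\mathcal F_T\) with \(\PP(\Gamma)\ge\sigma\),
\[
\|f\|_2\le\exp(C_\sigma K\log K)\,\E\bigl[\1_\Gamma|f|\bigr],
\]
where \(C_\sigma\) depends only on \(\sigma\).
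\end{theorem}

\begin{proof}
Normalize \(\|f\|_2=1\), and regard \(f\) and \(\1_\Gamma\) as Borel functions
of the path of \(W\). On a product space, whose probability is still denoted by
\(\PP\), let \(W'\) be an independent copy of \(W\). For each real \(\theta\),
the process
\[
W^\theta=\cos\theta\,W+\sin\theta\,W'
\]
is a Brownian motion.

\emph{Step 1: holomorphic extension in the angle.}
Composition with the rotations of the pair \((W,W')\) defines a unitary group
\(\mathcal U_\theta\) on the complex \(L^2\) space, and
\(\mathcal U_\theta f=f(W^\theta)\). Expanding \(dW^\theta\) in the iterated
integrals gives
\[
f_l(W^\theta)=\sum_{|p|\le l}e^{ip\theta}g_{l,p},
\]
with \(g_{l,p}\) in the \(l\)-th chaos of \((W,W')\). By the group law,
\(\mathcal U_\theta g_{l,p}=e^{ip\theta}g_{l,p}\). Hence all the \(g_{l,p}\) are
mutually orthogonal. The variables \(g_p=\sum_{l\ge|p|}g_{l,p}\) are therefore
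orthogonal and satisfy
\begin{equation}
\sum_{p\in\mathbb Z}\|g_p\|_2^2=1,\qquad
\sum_{p\in\mathbb Z}e^{10|p|}\|g_p\|_2^2\le e^{2K}.
\tag{1.9}
\end{equation}
Set
\[
F(\zeta)=\sum_pe^{ip\zeta}g_p,\qquad U=\sum_pe^{4|p|}|g_p|.
\]
By Cauchy--Schwarz and (1.9), \(\|U\|_2\le2e^K\). Thus, almost surely, \(F\) is
holomorphic on \(\{|\zeta|<4\}\) and bounded there by \(U\). For each real
\(\theta\) we have \(F(\theta)=f(W^\theta)\) almost surely.

If \(|p|>K\), then \(p^2\le e^{10|p|-8K}\). So (1.9) gives
\(\sum_pp^2\|g_p\|_2^2\le K^2+1\), and hence
\begin{equation}
\|F(\theta)-F(\theta')\|_2\le2K|\theta-\theta'|,\qquad\theta,\theta'\in\R.
\tag{1.10}
\end{equation}

\emph{Step 2: a tilted measure.}
Let \(\QQ\) be the probability with density \(|F(0)|^2\) with respect to
\(\PP\). The Gaussian pairs \((W,W^\theta)\) and \((W^\theta,W)\) have the same
law, so
\[
\QQ(W^\theta\in\Gamma)=\E\bigl[|f(W)|^2\1_\Gamma(W^\theta)\bigr]
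=\|\1_\Gamma(W)F(\theta)\|_2^2.
\]
At \(\theta=\pi/2\) this equals \(\PP(\Gamma)\), by independence. Put
\(\varepsilon=\sqrt\sigma/(4K)\) and \(J=[\pi/2-\varepsilon,\pi/2]\). By (1.10),
\begin{equation}
\QQ(W^\theta\in\Gamma)\ge\sigma/4\qquad\text{for every }\theta\in J.
\tag{1.11}
\end{equation}

\emph{Step 3: choice of the angle.}
We have \(F(0)\ne0\) \(\QQ\)-almost surely. Jensen's inequality gives
\[
\E_\QQ\log\frac U{|F(0)|}\le\frac12\log\E_\QQ\frac{U^2}{|F(0)|^2}
\le\log\|U\|_2\le2K.
\]
Apply Lemma~\ref{lem:cartan} pathwise and use Tonelli's theorem. There is a
deterministic \(\theta\in J\) such that
\[
\E_\QQ\log\frac U{|F(\theta)|}\le b:=2C_*K\log\frac e\varepsilon .
\]
The logarithm on the left is nonnegative. By Markov's inequality and (1.11),
the event
\[
\Xi=\{W^\theta\in\Gamma\}\cap\{U\le e^{8b/\sigma}|F(\theta)|\}
\]
has \(\QQ(\Xi)\ge\sigma/8\). Since \(|F(0)|\le U\),
\[
\frac\sigma8\le\E\bigl[\1_\Xi|F(0)|^2\bigr]
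\le e^{16b/\sigma}\,\E\bigl[\1_\Gamma(W^\theta)|f(W^\theta)|^2\bigr].
\]
As \(W^\theta\) is a Brownian motion, we have proved
\begin{equation}
1\le\exp(C_\sigma K\log K)\,\|\1_\Gamma f\|_2.
\tag{1.12}
\end{equation}

\emph{Step 4: passage to \(L^1\).}
Let \(a=\E[\1_\Gamma|f|]\), which is positive by (1.12). The event
\(\Gamma\cap\{|f|\le2a/\sigma\}\) has probability at least \(\sigma/2\).
Applying (1.12) to this event gives
\(1\le\exp(C_{\sigma/2}K\log K)\,2a/\sigma\).
\end{proof}

\begin{remark}
The order \(K\log K\) is sharp. Take \(f=(W_1(T)/\sqrt T)^l\) and
\(\Gamma=\{|W_1(T)|\le\sqrt T\}\). Then \(K=5l\) is admissible, \(|f|\le1\) on
\(\Gamma\), and \(\|f\|_2\ge\sqrt{l!}\).
\end{remark}

\subsection{The chaos expansion of the modal flow}

Fix the exponents
\[
\alpha=1-\frac1{2n},\qquad\beta=1-\frac1{4n}.
\]
The next result needs no rank condition.

\begin{proposition}[Relative chaos estimate]\label{prop:chaos}
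For \(\Lambda\ge2\), \(0\le\lambda\le\Lambda\), \(0\le t\le T_0\) and
\(\xi\in\R^n\),
\[
\|S_\lambda(t)\xi\|_\ch\le\Lambda^Ce^{C\Lambda^\alpha t}\,\|S_\lambda(t)\xi\|_2.
\]
\end{proposition}

\begin{proof}
Iterating (1.4) with \(s=0\) produces the chaos expansion of
\(S_\lambda(t)\xi\). Its \(l\)-th term is homogeneous of degree \(l\) in
\((L_1,\dots,L_\nu)\). Therefore
\[
\|S_\lambda(t)\xi\|_\ch=\|\widehat S_\lambda(t)\xi\|_2.
\]
If \(t\|M_\lambda\|\le C\), the claim follows from
\(\|\widehat S_\lambda(t)\xi\|_2\le C|\xi|\) and
\(\|S_\lambda(t)\xi\|_2\ge|e^{tM_\lambda}\xi|\ge c|\xi|\). We may thus assume
that \(\lambda\) exceeds a large fixed constant and that
\(t\ge h:=c_0/\lambda\).

\emph{Step 1: spectral projections.}
Write \(M_\lambda=-\lambda D_\lambda\) with
\(D_\lambda=D^*+\lambda^{-1}A_0^*\), and put \(\rho=\lambda^{-1/(2n)}\). By the
Jordan form, \(\|(\zeta-D^*)^{-1}\|\le C\rho^{-n}\) whenever \(\zeta\) is at
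distance at least \(\rho\) from the spectrum of \(D\). Since
\(\lambda^{-1}\rho^{-n}=\lambda^{-1/2}\) is small, a Neumann series gives the
same bound for \((\zeta-D_\lambda)^{-1}\). For each eigenvalue \(\mu\) of
\(D\), let
\[
Q_\mu=\frac1{2\pi i}\oint_{|\zeta-\mu|=\rho}(\zeta-D_\lambda)^{-1}d\zeta.
\]
These Riesz projections commute with \(M_\lambda\) and add up to \(I_n\). The
circle may be replaced by one of small fixed radius, so \(Q_\mu\) is
holomorphic in \(1/\lambda\) near \(0\). We have \(\lambda\rho=\lambda^\alpha\)
and \(\rho^{1-n}\le\lambda^{\alpha/2}\). Inserting \(e^{-\lambda s\zeta}\) in
the integral therefore gives
\[
\|e^{sM_\lambda}Q_\mu\|\le C\lambda^{\alpha/2}
\exp\bigl(-\lambda s\operatorname{Re}\mu+\lambda^\alpha|s|\bigr),\qquad s\in\R.
\]
Let \(d_1<\dots<d_r\) be the distinct real parts of the eigenvalues of \(D\).
Define the real projections \(P_0=0\) and
\(P_i=\sum_{\operatorname{Re}\mu\le d_i}Q_\mu\). For \(s\ge0\) and
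\(1\le i\le r\),
\begin{align}
\|e^{sM_\lambda}(I_n-P_{i-1})\|
&\le C\lambda^{\alpha/2}e^{(-d_i\lambda+\lambda^\alpha)s},\tag{1.13}\\
\|e^{-sM_\lambda}P_i\|
&\le C\lambda^{\alpha/2}e^{(d_i\lambda+\lambda^\alpha)s}.\tag{1.14}
\end{align}
The noise need not preserve \(\Ker P_i\), so we use the smaller spaces
\[
V_i=\bigcap_w\Ker(P_iw),\qquad
\R^n=V_0\supset V_1\supset\dots\supset V_r=\{0\}.
\]
Each \(V_i\) is invariant under \(M_\lambda\) and all the \(L_j\). We compare
both flows with the quantity
\[
\Phi=\max_{1\le i\le r}e^{-d_i\lambda t}\dist(\xi,V_i).
\]

\emph{Step 2: upper bound for \(\widehat S_\lambda\).}
Let \(\eta\in V_{i-1}\). Then \(\widehat S_\lambda(s)\eta\) and
\(L_j\widehat S_\lambda(s)\eta\) stay in \(V_{i-1}\subset\Ker P_{i-1}\). Put
\[
u(s)=e^{2(d_i\lambda-\lambda^\alpha)s}\|\widehat S_\lambda(s)\eta\|_2^2.
\]
Formula (1.4) for \(\widehat S_\lambda\), It\^o's isometry and (1.13) give
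\[
u(s)\le C\lambda^\alpha\Bigl(|\eta|^2+\int_0^su\Bigr),
\qquad\text{hence}\qquad
u(t)\le C\lambda^\alpha e^{C\lambda^\alpha t}|\eta|^2.
\]
Decompose \(\xi=\sum_{i=1}^r\eta_i\) with \(\eta_i\in V_{i-1}\cap V_i^\perp\).
This decomposition is orthogonal, and \(|\eta_i|\le\dist(\xi,V_i)\). It follows
that
\begin{equation}
\|\widehat S_\lambda(t)\xi\|_2\le C\lambda e^{C\lambda^\alpha t}\,\Phi.
\tag{1.15}
\end{equation}

\emph{Step 3: lower bound for \(S_\lambda\).}
Fix \(i\). Lemmas~\ref{lem:poly} and~\ref{lem:gram}, with \(P=P_i\) and
\(a=0\), provide a time \(s\in[0,h]\) such that
\[
\dist(\xi,V_i)\le C\lambda^C\|P_iS_\lambda(s)\xi\|_2.
\]
Since \(s\le t\), formula (1.5) gives
\[
P_iS_\lambda(s)\xi=e^{-(t-s)M_\lambda}P_i\,\E[S_\lambda(t)\xi\mid\mathcal F_s].
\]
By (1.14), the norm \(\|\cdot\|_2\) of the right side is at most
\(C\lambda e^{(d_i\lambda+\lambda^\alpha)t}\|S_\lambda(t)\xi\|_2\). Hence
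\(\Phi\le C\lambda^Ce^{\lambda^\alpha t}\|S_\lambda(t)\xi\|_2\). Together with
(1.15), this proves the proposition.
\end{proof}

\subsection{Low-frequency observability}

Let \(\G\) satisfy (I.5), and put \(\sigma=\delta/3\). Define
\[
\begin{gathered}
\G_{\omega,t}=\{x:(\omega,t,x)\in\G\},\qquad
\Gamma_t=\{\omega:|\G_{\omega,t}|\ge\sigma|\OO|\}\in\mathcal F_t,\\
\Theta=\{t\in(0,T):\PP(\Gamma_t)\ge\sigma\}.
\end{gathered}
\]
By Fubini's theorem, \(\mm(\G)\le(2\sigma T+|\Theta|)|\OO|\). Thus
\begin{equation}
|\Theta|\ge\sigma T.
\tag{1.16}
\end{equation}

We use the spectral inequality of Apraiz, Escauriaza, Wang and
Zhang~\cite[Theorems~3 and~5]{AEWZ}, which applies to bounded \(C^2\) domains.
Let \(B_{4R}(x_0)\subset\OO\) with \(R\le1\), and let \(G\subset B_R(x_0)\)
have positive measure. Then
\begin{equation}
\|\Pi_\Lambda f\|_{L^2(\OO)}\le Ce^{C\sqrt\Lambda}\|\Pi_\Lambda f\|_{L^1(G)},
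\qquad f\in L^2(\OO),\quad\Lambda>0,
\tag{1.17}
\end{equation}
where \(C\) depends only on \(\OO\), \(R\) and \(|G|/|B_R|\).

It follows that (1.17) holds with a single constant for all measurable
\(G\subset\OO\) with \(|G|\ge\sigma|\OO|\). Indeed, finitely many balls as
above cover \(\OO\) up to a set of measure \(\sigma|\OO|/2\). One of them
therefore contains a subset of \(G\) of a fixed positive measure. The
inequality extends componentwise to vector-valued functions.

\begin{proposition}\label{prop:low}
Assume \textup{(I.4)} and \textup{(I.5)}, and set
\[
\Psi(\Lambda)=\sqrt\Lambda+T\Lambda^\beta.
\]
Let \(\Lambda\ge2\), and let \((a,a+h)\subset(0,T)\) satisfy
\begin{equation}
\frac{c_0}{2\Lambda}\le h\le\frac{c_0}\Lambda,\qquad
|\Theta\cap(a,a+h)|\ge\frac{\sigma h}4.
\tag{1.18}
\end{equation}
Then every solution of \textup{(1.1)} satisfies
\[
\|\Pi_\Lambda z(a)\|_2\le e^{C\Psi(\Lambda)}\,
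\E\int_a^{a+h}\!\!\int_\OO\1_\G\,|B^*\Pi_\Lambda z|\,dx\,dt.
\]
\end{proposition}

\begin{proof}
Fix \(k\) with \(\lambda_k\le\Lambda\), and let \(X(t)=S_{\lambda_k}(t)\xi_k\)
be the \(k\)-th coefficient of \(z\). There are at most \(C\Lambda^{N/2}\) such
indices. It is therefore enough to prove the estimate with \(\|X(a)\|_2\) on
the left. By homogeneity we may assume \(\|X(a)\|_2=1\).

By (1.6), the function \(g(s)=\E|B^*X(a+s)|^2\) extends to an entire function
of \(s\). Since \(\|\mathcal L_{\lambda_k}\|\le C\Lambda\), it is bounded by a
constant \(U\le C\) on \(\{|s|\le5h\}\). Corollary~\ref{cor:gram} gives
\(s_0\in[0,h]\) with \(g(s_0)\ge\Lambda^{-C}\). Apply Lemma~\ref{lem:cartan} to
\(\zeta\mapsto g(s_0+h\zeta)\). By (1.18), the mean of the nonnegative function
\(\log(U/g(t-a))\) over \(\Theta\cap(a,a+h)\) is at most \(C\log\Lambda\).
Markov's inequality yields a set \(\Theta_k\subset\Theta\cap(a,a+h)\) with
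\[
|\Theta_k|\ge\frac{\sigma h}8,\qquad
\|B^*X(t)\|_2\ge\Lambda^{-C}\quad\text{for }t\in\Theta_k.
\]

Let \(t\in\Theta_k\) and \(f=B^*X(t)\). Lemma~\ref{lem:diss} gives
\(\|X(t)\|_2\le C\). By Proposition~\ref{prop:chaos},
\[
\|f\|_\ch\le\Lambda^Ce^{CT\Lambda^\alpha}\le e^K\|f\|_2,\qquad
K=C(\log\Lambda+T\Lambda^\alpha)\ge2.
\]
Since \(\log K\le C\log\Lambda\) and \(\alpha<\beta\), we have
\(K\log K\le C\Psi(\Lambda)\). Theorem~\ref{thm:remez}, applied with the event
\(\Gamma_t\), now gives
\[
1\le\Lambda^C\|f\|_2\le e^{C\Psi(\Lambda)}\,\E\bigl[\1_{\Gamma_t}|B^*X(t)|\bigr].
\]
On \(\Gamma_t\), orthogonality of the \(\phi_k\) and (1.17) give
\[
|B^*X(t)|\le\|B^*\Pi_\Lambda z(t)\|_{L^2(\OO)}
\le Ce^{C\sqrt\Lambda}\int_{\G_{\omega,t}}|B^*\Pi_\Lambda z(t)|\,dx.
\]
Combine the last two displays and integrate over \(\Theta_k\). The factor
\(|\Theta_k|^{-1}\le C\Lambda\) is absorbed in \(e^{C\Psi(\Lambda)}\).
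\end{proof}

\section{Proof of the main theorem}

\subsection{Sufficiency of the modal condition}

\begin{proposition}[Observability]\label{prop:obs}
Under \textup{(I.4)} and \textup{(I.5)}, inequality \textup{(1.3)} holds with
\(C_{\rm obs}=e^{C/T}\).
\end{proposition}

\begin{proof}
\emph{Step 1: the time intervals.}
To keep the constants uniform in \(\G\), we use F.~Riesz's rising sun argument
in place of a density point. Let \(t_*\) minimize
\[
\varphi(t)=|\Theta\cap(0,t)|-\sigma t/2
\]
on \([0,T]\). The function \(\varphi\) is \(1\)-Lipschitz, with
\(\varphi(t_*)\le0\), and \(\varphi(T)\ge\sigma T/2\) by (1.16). Hence
\(\tau_0:=T-t_*\ge\sigma T/2\). By minimality,
\[
|\Theta\cap(t_*,t_*+\tau)|\ge\sigma\tau/2,\qquad0<\tau\le\tau_0.
\]
For \(j\ge0\) put
\[
q=\sigma/8,\qquad\tau_j=q^j\tau_0,\qquad t_j=t_*+\tau_j,\qquad
I_j=(t_{j+1}+\tau_{j+1},\,t_j).
\]
Then \(t_0=T\), the intervals \(I_j\) are disjoint, and
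\(\tau_j/2\le|I_j|\le\tau_j\). Moreover
\begin{equation}
|\Theta\cap I_j|\ge\sigma\tau_j/2-2q\tau_j\ge\sigma|I_j|/4.
\tag{2.1}
\end{equation}

\emph{Step 2: one step of the iteration.}
Write
\[
Z_j=\|z(t_j)\|_2,\qquad
J_j=\E\int_{I_j}\int_\OO\1_\G|B^*z|\,dx\,dt.
\]
Let \(\Lambda\ge\max(2,2/\tau_j)\). Since \(|I_j|\ge c_0/\Lambda\), we can cut
\(I_j\) into equal intervals of length
\(h\in[c_0/(2\Lambda),c_0/\Lambda]\). By (2.1), one of them, say \((a,a+h)\),
satisfies (1.18). By (1.7), \(Z_j\le C\|z(a)\|_2\) and
\[
\|(I-\Pi_\Lambda)z(t)\|_2\le Ce^{-d\Lambda\tau_{j+1}}Z_{j+1},
\qquad a\le t\le a+h.
\]
Apply Proposition~\ref{prop:low}, and write
\(\Pi_\Lambda z=z-(I-\Pi_\Lambda)z\) in its right side. The last display bounds
the resulting error, as well as the high-frequency part of \(z(a)\). We obtain
a constant \(C_1\) such that
\begin{equation}
Z_j\le e^{C_1\Psi(\Lambda)}\bigl(J_j+e^{-d\Lambda\tau_{j+1}}Z_{j+1}\bigr).
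\tag{2.2}
\end{equation}

\emph{Step 3: telescoping.}
Let \(\kappa=q^{-4n}\) and \(\gamma=\kappa^\beta=\kappa q>1\). For a parameter
\(b\ge1\), put \(\Lambda_j=bT^{-2}\kappa^j\). Since \(1/2\le\beta<1\) and
\(T\le T_0\), there is a constant \(C_2\), independent of \(b\) and \(j\), such
that
\[
C_1\Psi(\Lambda_j)\le\psi_j:=C_2\,b^\beta\,\frac{\gamma^j}T.
\]
On the other hand,
\[
\Lambda_j\tau_{j+1}\ge\frac{\sigma q}2\,b\,\frac{\gamma^j}T.
\]
As \(\beta<1\), we can fix \(b\), independently of \(T\) and \(\G\), so that for
all \(j\)
\[
\Lambda_j\ge\max(2,2/\tau_j),\qquad d\Lambda_j\tau_{j+1}\ge2\psi_{j+1}.
\]
Take \(\Lambda=\Lambda_j\) in (2.2) and multiply by \(e^{-2\psi_j}\). This gives
\[
e^{-2\psi_j}Z_j-e^{-2\psi_{j+1}}Z_{j+1}\le J_j.
\]
The sequence \((Z_j)\) is bounded and \(\psi_j\to\infty\). Summing over
\(j\ge0\), we find
\[
\|z(T)\|_2\le e^{2\psi_0}\int_\G|B^*z|\,d\mm,\qquad 2\psi_0=\frac{2C_2b^\beta}T.
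\qedhere
\]
\end{proof}

Every control set satisfies (I.5) for some \(T_0\) and \(\delta\). Thus
Proposition~\ref{prop:obs} and Lemma~\ref{lem:dual} prove both the sufficiency
of (I.4) and the bound (I.6).

\subsection{Necessity of the modal condition}

The invariant subspace argument of~\cite{Fadili} applies to each mode. Suppose
that \(0\ne\xi\in\mathcal R(\lambda_k)^\perp\). The space
\(\mathcal R(\lambda_k)^\perp\) lies in \(\Ker B^*\) and is invariant under
\(M_{\lambda_k}\) and the \(L_j\). Hence
\(z(t)=S_{\lambda_k}(t)\xi\,\phi_k\) satisfies \(B^*z=0\). Also \(z(T)\ne0\),
because its expectation is \(e^{TM_{\lambda_k}}\xi\,\phi_k\). For
\(y_T=z(T)\) and any control, (1.2) gives
\(\langle y(0),\xi\phi_k\rangle=\|z(T)\|_2^2>0\). This datum has no null
control, and the main theorem is proved.

\subsection{Order of the cost and controls of minimal norm}

As for the heat equation~\cite{Miller2004}, Gaussian off-diagonal decay gives a
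lower bound for the cost.

\begin{proposition}
Let \(G\subset\OO\) be a Borel set with \(|G|>0\) and
\(\OO\setminus\overline G\ne\emptyset\), and let
\(\G=\Omega\times(0,T)\times G\). There is \(c>0\), depending also on \(G\),
with the following property. For all small \(T\) there is \(y_T\ne0\) whose
null controls all satisfy
\(\|v\|_{L^\infty_\F(\G)}\ge\|v\|_{L^2_\F(\G)}\ge e^{c/T}\|y_T\|_2\).
\end{proposition}

\begin{proof}
Fix \(z_0\) of norm one, supported at distance \(r>0\) from \(G\). Let
\(\chi(x)=\dist(x,\operatorname{supp}z_0)\) and \(s>0\). Apply It\^o's formula
to \(\int_\OO e^{2s\chi}\langle Hz,z\rangle\,dx\). The diffusion contributes at
most
\[
\int_\OO e^{2s\chi}\bigl(-2|\nabla z|^2+Cs|\nabla z||z|\bigr)dx
\le Cs^2\int_\OO e^{2s\chi}|z|^2dx.
\]
Gronwall's lemma then gives
\(\E\|z(t)\|_{L^2(G)}^2\le Ce^{-2sr+C(1+s^2)t}\). With \(s=r/(CT)\), we obtain
\(\|B^*z\|_{L^2_\F(\G)}\le Ce^{-c/T}\). For \(y_T=z(T)\), identity (1.2) shows
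that any null control satisfies
\(\|y_T\|_2^2\le Ce^{-c/T}\|v\|_{L^2_\F(\G)}\). Since \(\|z(T)\|_2\to1\) and
\(\mm(\G)\to0\) as \(T\to0\), the claim follows after decreasing \(c\).
\end{proof}

The next proof follows the classical pattern; see~\cite[Section~5]{AEWZ}. It
needs random control sets even when \(\G\) is deterministic, because the set
where a control is not saturated depends on \(\omega\).

\begin{corollary}[Bang-bang property]
Assume \textup{(I.4)} and let \(\G\) be a control set. Each \(y_T\) has a
unique null control of minimal \(L^\infty_\F(\G)\) norm. Its Euclidean length
is constant \(\mm\)-almost everywhere on \(\G\).
\end{corollary}

\begin{proof}
The bounded null controls form a nonempty affine set, which is weak-\(*\)
closed by (1.2). So there is a minimizer \(v\), of norm \(\varrho\). Suppose
that \(|v|\le\varrho-\varepsilon\) on a control set \(\G'\subset\G\), for some
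\(\varepsilon>0\). The main theorem gives a bounded null control \(v'\) for
\(y_T\) supported in \(\G'\). For small \(s>0\), the null control
\((1-s)v+sv'\) has norm at most \((1-s)\varrho\), a contradiction. Thus
\(|v|=\varrho\) almost everywhere. The midpoint of two minimizers is again a
minimizer, so strict convexity of the Euclidean ball gives uniqueness.
\end{proof}

\section{Examples and comparison with scalar diffusion}

\begin{example}[Two states]
Let \(n=2\) and \(B=e_1\). Then \(\mathcal R(\lambda)\ne\R^2\) exactly when
every letter in (I.3) preserves the line \(\R e_1\). If \((A_j)_{21}\ne0\) for
some \(j\ge1\), the system is null controllable for every \(A_0\) and every
\(D\) satisfying (I.2). Otherwise it is null controllable exactly when
\((A_0)_{21}+\lambda_kD_{21}\ne0\) for all \(k\).
\end{example}

\begin{example}[A word mixing noise and diffusion]
Let \(n=3\), \(\nu=1\), \(B=e_1\), \(a\in\R\), and
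\[
D=\begin{pmatrix}1&0&0\\0&2&1\\0&1&2\end{pmatrix},\qquad
A_0=-a\,e_3e_2^*,\qquad A_1=e_2e_1^*.
\]
Neither \((A_0+\lambda D,B)\) nor \((A_1,B)\) satisfies the classical Kalman
condition. However,
\[
\det\bigl[B,\ A_1B,\ (A_0+\lambda D)A_1B\bigr]=\lambda-a.
\]
For \(\lambda=a\), the plane spanned by \(e_1,e_2\) is invariant under both
letters. The system is therefore null controllable exactly when \(a\) is not a
Dirichlet eigenvalue. The word condition of~\cite{Fadili} for \((A_0,A_1,B)\)
reads \(a\ne0\). The values \(a=0\) and \(a=\lambda_1\) show that it is neither
necessary nor sufficient once \(D\) is nonscalar.
\end{example}

\begin{example}[An actuator that rarely works]
Let \(G\subset\OO\) be a Borel set of positive measure, let \(\varepsilon>0\),
and take
\[
\G=\Bigl\{(\omega,t,x):\ T/2<t<T,\ x\in G,\
\sup_{s\le t}|W(s,\omega)|<\varepsilon\Bigr\}.
\]
This is a control set, so the main theorem applies. Yet no control ever acts on
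the event that \(W\) leaves the ball of radius \(\varepsilon\) before time
\(T/2\). The probability of this event tends to one as \(\varepsilon\to0\), and
on it \(y(t)\) is unaffected by the control for all \(t\ge T/2\).
\end{example}

\begin{example}[The loss in the chaos estimate]
Let \(n=2\), \(\nu=1\), \(D=I_2-e_2e_1^*\), \(A_0=0\) and \(A_1=-e_1e_2^*\).
The processes \(e^{\lambda t}S_\lambda(t)e_1\) and
\(e^{\lambda t}\widehat S_\lambda(t)e_1\) solve
\[
dX_1=\lambda X_2\,dt,\qquad dX_2=rX_1\,dW,
\]
with \(r=1\) and \(r=e^5\) respectively. The function \(p=\E X_1^2\) satisfies
\[
p''=2\lambda^2\E X_2^2,\qquad p'''=2r^2\lambda^2p,\qquad
(p,p',p'')(0)=(1,0,0).
\]
For fixed \(t>0\) and \(\lambda\to\infty\), it follows that
\(\E|X(t)|^2\sim\frac13\exp((2r^2\lambda^2)^{1/3}t)\). Hence, for some \(c>0\),
\[
\log\frac{\|S_\lambda(t)e_1\|_\ch}{\|S_\lambda(t)e_1\|_2}\sim c\,\lambda^{2/3}t.
\]
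So Proposition~\ref{prop:chaos} fails in general for \(\alpha<2/3\), and its
loss can exceed that of the spectral inequality. The cost is still \(e^{C/T}\)
because the exponent of this loss is proportional to time.
\end{example}

\section*{Conclusion and perspectives}

For constant coefficients satisfying (I.2), null controllability of (I.1) is
decided by the word ranks at the Dirichlet eigenvalues. It depends neither on
the horizon nor on the choice of a progressively measurable control set of
positive measure.

The Brownian filtration matters for random sets: if \(\mathcal F_0\) were
nontrivial, the set \(\G\) could miss an \(\mathcal F_0\)-event of positive
probability altogether. The proof also relies on the decoupling of the Laplace
modes and on autonomous moment equations. It does not cover couplings that
depend on space, time or \(\omega\). We have not determined the best dependence
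on \(\delta\) in (I.6), nor the best exponent in Proposition~\ref{prop:chaos}.

\end{document}
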